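\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\gap}{\mathsf g}
\newcommand{\spn}[1]{\left|#1\right|_{\mathrm{span}}}
\newcommand{\nrm}[1]{\left\|#1\right\|}

\title{Span-Error Sample Complexity of Q-Learning\\ under Uniform Mixing: the Exponent $13/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples ordinary synchronous Q-learning needs to estimate the optimal Q-function up to an additive constant, when every stationary deterministic policy mixes within $\tau$ steps. With variance reduction, the leading term is known to be $\tau^3\epsilon^{-2}$ per state-action pair. In the sup norm, omitting variance reduction raises the exponent of the horizon from three to four, which suggests the answer $\tau^4\epsilon^{-2}$. This is false. With the best constant stepsize, the worst-case number of iterations is
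\[
\widetilde\Theta\left(\tau^3\min\{\tau^{4/3},(1-\gamma)^{-1}\}\,\epsilon^{-2}\right)
\]
for every discount factor $\gamma\in[1-1/\tau,1]$ and every $\epsilon$ below a universal constant. At long horizons, and for average-reward RVI Q-learning, the complexity is therefore $\widetilde\Theta(\tau^{13/3}\epsilon^{-2})$. The upper bound needs no contraction property, action gap or reference state, and it has no additive burn-in term.
\end{abstract}

\section{Introduction}

Adding a constant to a Q-function does not change its greedy policies. The span seminorm, which ignores constants, is thus a natural error measure for value-based reinforcement learning. Wang, Blanchet and Glynn \cite{WBG} show that it can also be much cheaper to control than the sup norm. If all policies of a Markov decision process (MDP) mix within $\tau$ steps, variance-reduced Q-learning attains span error $\epsilon$ with $\widetilde O(\tau^3\epsilon^{-2}+(1-\gamma)^{-3})$ samples per state-action pair, and the first term is unimprovable. Their paper also treats ordinary Q-learning, but only in the sup norm.

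We ask what ordinary Q-learning achieves in the span seminorm under the same assumption. There is an obvious guess. In the sup norm, the minimax rate is $(1-\gamma)^{-3}\epsilon^{-2}$ \cite{AMK} and the rate of Q-learning is $(1-\gamma)^{-4}\epsilon^{-2}$ \cite{Li}. The result of \cite{WBG} replaces the horizon by $\tau$ in the first expression, so one expects $\tau^4\epsilon^{-2}$ from the second. We show that the exponent for constant stepsizes is $13/3$.

\paragraph{Main results and implications.}
Write $\tau_\gamma:=\min\{\tau^{4/3},(1-\gamma)^{-1}\}$, with $\tau_1=\tau^{4/3}$. Table~\ref{tab} compares our bounds with earlier ones.

\begin{enumerate}
\item \textit{Upper bound.} With a constant stepsize of order $\epsilon^2/\tau^3$, up to logarithms, the last iterate has span error at most $\epsilon$ after $\widetilde O(\tau^3\tau_\gamma\epsilon^{-2})$ iterations (Theorem~\ref{thm:upper}). To our knowledge, this is the first $\epsilon^{-2}$ bound for the unmodified algorithm that is free of the horizon and polynomial in the mixing time alone.

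\item \textit{Lower bound.} If $\tau\le(1-\gamma)^{-1}$, every constant stepsize needs $\Omega(\tau^3\tau_\gamma\epsilon^{-2})$ iterations on one of two explicit MDPs (Theorem~\ref{thm:lower}). The horizon therefore continues to matter until it reaches $\tau^{4/3}$, well beyond the mixing time.

\item \textit{Average reward.} Both bounds include $\gamma=1$ and apply to synchronous RVI Q-learning \cite{ABB}. With a constant stepsize, that algorithm is polynomially slower in the worst case than the two-loop method of \cite{CWCS}, even when the latter uses no variance reduction.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Samples per state-action pair & Source\\
\midrule
Any estimator & $\Omega(\tau^3\epsilon^{-2})$ & \cite{WBG}\\
Variance-reduced Q-learning & $\widetilde O(\tau^3\epsilon^{-2}+(1-\gamma)^{-3})$ & \cite{WBG}\\
Two-loop targeted Q-learning, $\gamma=1$ & $\widetilde O(t_{\rm avg}^4\epsilon^{-2})$ & \cite{CWCS}\\
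Lazy Q-learning, $\gamma=1$ & $\widetilde O(2^{6K}\epsilon^{-2})$ & \cite{CCSW}\\
Q-learning, best constant stepsize & $\widetilde\Theta(\tau^3\tau_\gamma\epsilon^{-2})$ & this paper\\
\bottomrule
\end{tabular}
\caption{Span-error bounds. Here $t_{\rm avg}$ is a uniform Ces\`aro mixing time, and $K$ is a uniform bound on the expected hitting time of a reference state.}
\label{tab}
\end{table}

The exponent has the following informal explanation. With stepsize $\lambda$, call $1/\lambda$ iterations one unit of time. Maximization bias accrues at a rate of about $\sqrt{\lambda\tau}$ per unit time, and it can act unevenly across states for time $\tau$. This forces $\lambda\lesssim\epsilon^2/\tau^3$. Meanwhile, the initial error can circulate as a pulse of duration $w$, maintained by a greedy policy that changes with time. Averaging flattens the pulse in time $w^2$. Mixing carries it to the other states at rate $w/\tau^2$. These effects balance at $w=\tau^{2/3}$, where the pulse lasts for time $\tau^{4/3}$.

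The main difficulty is the upper bound. Treating the noise as a perturbation over this whole period would require $\tau^{4/3}\sqrt{\lambda\tau}\lesssim\epsilon$, and would give $\tau^5\epsilon^{-2}$. At the right stepsize, the bias accumulated during that period can be of order $\tau^{1/3}\epsilon$, far above the target error. We must show that it nevertheless cannot sustain the pulse.

\subsection{Literature Review}

\paragraph{Discounted Q-learning.}
Wainwright \cite{Wai} gives sup-norm bounds through monotone comparison, and Li et al.\ \cite{Li} determine the sharp horizon dependence. Our first hard instance adapts their overestimation example. Devraj and Meyn \cite{DM} show that relative Q-learning has asymptotic covariance bounded uniformly in $\gamma$. Their analysis linearizes at the optimum, whereas the effects studied here come from near-ties between actions.

\paragraph{Average-reward Q-learning.}
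Finite-time bounds for single-loop algorithms have been proved under multi-step span contraction \cite{ZZM}, and at rates slower than $\epsilon^{-2}$ from nonexpansiveness alone \cite{BC}. Chen et al.\ \cite{CCSW} obtain the rate $\epsilon^{-2}$ with a factor exponential in a hitting time. Kar et al.\ \cite{Kar} analyze RVI Q-learning with constants that depend on the inverse gap between optimal and suboptimal gains. Algorithms with an outer loop are better understood. Chen et al.\ \cite{CWCS} reach $t_{\rm avg}^4\epsilon^{-2}$ by solving a sequence of discounted problems, and $t_{\rm avg}^3\epsilon^{-2}$ with variance reduction. Zurek and Chen \cite{ZC} also obtain a cubic bound. They further show that noiseless relaxed value iteration halves its residual in $O(\tau^2)$ steps.

\paragraph{Origins of the techniques.}
The bound on accumulated variance follows \cite{AMK,WBG}. Lemma~\ref{lem:sets} is a controlled version of the connection between mixing and hitting large sets \cite{Oli,PS}; moving targets appear in \cite{SW}. Lemma~\ref{lem:reg} is a noisy analogue of the $t^{-1/2}$ residual bound for Krasnosel'ski\u\i--Mann iterations \cite{CSV}. Its proof rescales time, in the spirit of B\'enilan and Crandall \cite{BeCr}. The iteration over level sets in Section~\ref{sec:epoch} is modeled on De Giorgi's method in elliptic regularity.

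\section{Markov Decision Processes and Uniform Mixing}

Let $(S,A,r,P,\gamma)$ be a finite MDP with $r\in[0,1]$ and $\gamma\in(0,1]$, and put $X=S\times A$. We write $\nrm\cdot$ for the sup norm and its operator norm, and $\spn u=\max u-\min u$. Vector inequalities are entrywise. Let
\[
v(q)(s)=\max_aq(s,a),\qquad \cT q=r+\gamma Pv(q).
\]
Let $\Pi$ be the set of stationary deterministic policies. For $\pi\in\Pi$, the induced kernels on $S$ and $X$ are $P_\pi$ and $P^\pi$. Our only structural hypothesis is that of \cite{WBG}.

\begin{assumption}\label{ass}
There is an integer $\tau\ge1$ such that every $P_\pi$, $\pi\in\Pi$, has a unique stationary law $\eta_\pi$ and $\max_s\|P_\pi^\tau(s,\cdot)-\eta_\pi\|_{\rm TV}\le1/4$.
\end{assumption}

For $\gamma<1$, let $q^*$ be the fixed point of $\cT$. For $\gamma=1$, let $q^*$ be such that $\cT q^*-q^*$ is constant; it exists and is unique up to a constant \cite{Put}. Set $v^*=v(q^*)$, and let $\pi^*$ be greedy for $q^*$.

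Since constants are irrelevant, we can use the standard device of replacing discounting by restarts. Fix $s_0\in S$ and put $\bar P_x=\gamma P_x+(1-\gamma)\delta_{s_0}$. Then $r+\bar Pv(q)$ differs from $\cT q$ by a constant, and $r+\bar Pv^*=q^*+g$ for a scalar $g\in[0,1]$. Signed measures of total mass zero evolve under $\bar P_\pi$ as under $\gamma P_\pi$. Hence
\begin{equation}\label{eq:mix}
\|\bar P_\pi^k(s,\cdot)-\bar P_\pi^k(s',\cdot)\|_{\rm TV}\le2^{-\lfloor k/\tau\rfloor}.
\end{equation}
Summing over $k$ for $\pi=\pi^*$ gives $\spn{v^*}\le2\tau$ and $\spn{q^*}\le3\tau$.

\section{Q-learning in the Span Seminorm}

\subsection{The Algorithm}

Synchronous Q-learning with stepsize $\lambda\in(0,1]$ starts at $q_0=0$. In each iteration it draws independent samples $S'_{k+1}(x)\sim P_x$, $x\in X$, and sets
\begin{equation}\label{eq:QL}
q_{k+1}(x)=(1-\lambda)q_k(x)+\lambda\big[r(x)+\gamma\,v(q_k)(S'_{k+1}(x))\big].
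\end{equation}
RVI Q-learning takes $\gamma=1$ and subtracts a scalar function of $q_k$ inside the bracket. By induction, its iterates differ from \eqref{eq:QL} by constants, so it has the same span error.

\subsection{Convergence and Sample Complexity}

Given $\epsilon,\delta\in(0,1]$ and a constant $C_0$, define
\begin{equation}\label{eq:par}
\Lambda=\left\lceil C_0\log\frac{2|X|\tau}{\epsilon\delta}\right\rceil,
\qquad
\frac1\lambda=\left\lceil\frac{\Lambda^{11}\tau^3}{\epsilon^2}\right\rceil .
\end{equation}
Let $T$ be the power of two in $[\Lambda^4\tau^{4/3},2\Lambda^4\tau^{4/3})$. Put $T_*=\lceil(1-\gamma)^{-1}\rceil$ if $(1-\gamma)^{-1}\le\tau^{4/3}$, and $T_*=3T$ otherwise. We have not optimized the powers of $\Lambda$.

\begin{theorem}[Span error of the last iterate]\label{thm:upper}
There is a universal constant $C_0$ such that the following holds under Assumption~\ref{ass}. With the stepsize \eqref{eq:par} and
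\[
n=\Lambda T_*/\lambda\le12\,\Lambda^{16}\,\tau^3\tau_\gamma\,\epsilon^{-2},
\]
we have $\spn{q_n-q^*}\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{corollary}[Expected error and greedy policy]\label{cor}
Under Assumption~\ref{ass}, $\widetilde O(|S||A|\tau^3\tau_\gamma\epsilon^{-2})$ samples suffice for $\E\spn{q_n-q^*}\le2\epsilon$. On the event in Theorem~\ref{thm:upper}, the greedy policy of $q_n$ loses at most $\epsilon/(1-\gamma)$ in value if $\gamma<1$, and at most $\epsilon$ in gain if $\gamma=1$.
\end{corollary}

\begin{proof}
Each iteration increases $\spn{q_k}$ by at most $\lambda$, so $\spn{q_n-q^*}\le\Lambda T_*+3\tau$ always. Take $\delta$ to be a large fixed power of $\epsilon/(2|X|\tau)$. For the second claim, a greedy action $a$ at $s$ satisfies $v^*(s)-q^*(s,a)\le\spn{q_n-q^*}$. Sum these gaps along the trajectory.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

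We divide the run into epochs and approximate the error in each epoch by a diffusion. We show that the diffusion started at zero keeps a small span, and that a general solution varies little over times of order $\tau^{2/3}$. These two facts lead to the central estimate, Proposition~\ref{prop:epoch}, which says that each epoch reduces the span by a constant factor.

Throughout, $c$ and $C$ are positive constants that do not depend on $C_0$. We choose $C_0$ last, so $\Lambda$ may be assumed larger than any fixed constant, and $|X|(5T/\lambda)^2\le e^\Lambda$. An estimate holds \emph{with high probability} (whp) if, for each fixed $p$, it fails with probability at most $e^{-p\Lambda}$ once its constants and $C_0$ are large enough in terms of $p$. This property survives intersections of $e^\Lambda$ events. Put
\[
\zeta=\frac{\epsilon}{\Lambda^5\tau},\qquad \Delta=\frac{\epsilon}{\Lambda^3}=\zeta\Lambda^2\tau .
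\]
Then $\sqrt{\lambda\tau\Lambda}\le\zeta$, $\sqrt T\le2\Lambda^2\tau$ and $\zeta T\le2\tau/\Lambda$.

\subsection{The Error Flow and Its Control Representation}

For $u\in\R^X$, define
\[
V(u)=v(q^*+u)-v^*,\qquad G(u)=\bar PV(u)-u,
\]
and the action gaps
\[
\Gamma_u(s,a)=v(q^*+u)(s)-(q^*+u)(s,a)\ge0 .
\]
The map $V$ is monotone and commutes with adding constants, and $V(0)=0$. Hence $\nrm{G(u)}\le\spn u$. For every $(s,a)$,
\begin{equation}\label{eq:V}
V(u)(s)=u(s,a)+\Gamma_u(s,a)-\Gamma_0(s,a).
\end{equation}
An action is \emph{greedy for $u$} if its gap $\Gamma_u$ is zero, with ties broken by a fixed rule.

Up to constants, $q_k-q^*$ equals the sequence given by $e_0=-q^*$ and
\begin{equation}\label{eq:err}
e_{k+1}=e_k+\lambda\big(G(e_k)+\xi_{k+1}+\xi'_{k+1}\big).
\end{equation}
Here $\xi_{k+1}(x)=\gamma(v^*(S'_{k+1}(x))-P_xv^*)$, and $\xi'_{k+1}$ is defined likewise with $V(e_k)$ in place of $v^*$. Let $\sigma^2(x)$ be the variance of $\xi_1(x)$. We compare \eqref{eq:err} with the equation
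\begin{equation}\label{eq:flow}
u_t=u_o+\int_o^tG(u_h)\,dh+Z_t-Z_o,\qquad t\ge o,
\end{equation}
where $Z$ is a given path with $Z_0=0$.

For a measurable policy path $(\pi_t)$, let $K_{t,o}$ be the stochastic matrices solving $\partial_tK_{t,o}=(\bar P^{\pi_t}-I)K_{t,o}$ with $K_{o,o}=I$. Set $W_t=Z_t-\int_0^te^{h-t}Z_h\,dh$ and
\[
\gap=\int_o^tK_{t,h}\bar P^{\pi_h}\Gamma_0\,dh,\qquad
N=W_t-K_{t,o}W_o+\int_o^tK_{t,h}\bar P^{\pi_h}W_h\,dh .
\]
Integration by parts gives $N=\int_o^tK_{t,h}\,dZ_h$. By \eqref{eq:V},
\[
\partial_t(u-W)\ge(\bar P^{\pi_t}-I)(u-W)+\bar P^{\pi_t}(W-\Gamma_0),
\]
with equality when $\pi_t$ is greedy for $u_t$. Therefore
\begin{equation}\label{eq:rep}
u_t=\max_{(\pi_h)}\{K_{t,o}u_o-\gap+N\},
\end{equation}
and the greedy path attains the maximum in every coordinate. If $u$ and $z$ are solutions with the same $Z$, then
\begin{equation}\label{eq:comp}
\begin{gathered}
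\min(u_o-z_o)\le u_t-z_t\le\max(u_o-z_o),\\
\spn{u_t-z_t}\le e^{-(1-\gamma)(t-o)}\spn{u_o-z_o}.
\end{gathered}
\end{equation}
The first line follows from \eqref{eq:rep}. The second follows from Gronwall's inequality and the bound $\spn{\bar P(V(u)-V(z))}\le\gamma\spn{u-z}$.

\paragraph{Walkers.}
A \emph{walker} moves on $X$ as time \emph{decreases}. At the points of a rate-one Poisson process, it leaves its current pair $x$, \emph{arrives} at a state $s\sim\bar P_x$, and then chooses an action. We treat the arrival and the choice as consecutive instants. Its position at time $t$ is $X_t$. A $\pi$-walker always follows $\pi\in\Pi$. By \eqref{eq:mix}, its law is within $1/16$ of stationarity in total variation after time $C\tau$.

Fix $Z$ and two solutions $u,z$. The walker's \emph{reading} $M$ of $(u,z)$ is $(u_t-z_t)(X_t)$, except at an arrival at $s$, where it is $(V(u_t)-V(z_t))(s)$. Since $\partial_t(u-z)=\bar P(V(u)-V(z))-(u-z)$, identity \eqref{eq:V} shows that
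\begin{equation}\label{eq:mart}
M+\sum_{\text{choices so far}}(\Gamma_{u_t}-\Gamma_{z_t})(s,a)\quad\text{is a martingale.}
\end{equation}
The reading of a noiseless solution $y$ means the reading of $(y,0)$. It is a supermartingale for the $\pi^*$-walker, and a submartingale for the walker that is greedy for $y_t$.

Let $\ell=18\tau$. Call $B\subseteq S$ \emph{unavoidable} if every walker, from every pair, arrives in $B$ within time $\ell$ with probability at least $1/2$.

\begin{lemma}\label{lem:sets}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $B\subseteq S$, either $B$ or $B^c$ is unavoidable.
\item Let $J$ be an interval of length $\ell$, and let $\Omega\subseteq J\times S$ be measurable. Suppose that $\{t:(t,s)\in\Omega\}$ has measure at least $w$ for all $s$ in an unavoidable set $B$. Then every stationary $\pi$-walker has an arrival in $\Omega$ with probability at least $w/(4\ell)$.
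\end{enumerate}
\end{lemma}

\begin{proof}
(i) The expected number of steps needed to hit a set is maximized, from all states at once, by a policy in $\Pi$. This holds even if the maximum is infinite: use a Blackwell optimal policy \cite{Put} and monotone convergence. Let $\pi$ use such a policy for hitting $B$ on $B^c$, and such a policy for hitting $B^c$ on $B$. One of the two sets, say $B$, has stationary mass at least $1/2$ under $\bar P_\pi$. By \eqref{eq:mix}, $\bar P_\pi^{2\tau}(s,B)\ge1/4$ for all $s$. Thus $\pi$, and hence every policy, hits $B$ within $8\tau$ steps in expectation. Every walker therefore arrives in $B$ in expected time at most $8\tau+1\le\ell/2$. Apply Markov's inequality.

(ii) Write $J=[t,t+\ell]$, and draw $U$ uniformly from $[t,t+2\ell]$. Starting at time $U$, let the first arrival in $B$ occur after a delay $d$, at a state $s$. By stationarity, $(d,s)$ is independent of $U$. We have $d\le\ell$ with probability at least $1/2$. Given such a pair $(d,s)$, the probability that $(U-d,s)\in\Omega$ is at least $w/(2\ell)$.
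\end{proof}

\subsection{Noise Estimates}

From now on, the coordinates $Z_t(x)$ are independent Brownian motions with variances $\lambda\sigma^2(x)t$. Let $\Phi^\alpha_{o,t}(u)$ be the solution of \eqref{eq:flow} driven by $\alpha Z$ and started from $u$ at time $o$. Write $\Phi=\Phi^1$. The next lemma is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Let $0\le o\le t\le5T$, $\alpha,\alpha'\in[0,2]$ and $\spn u\le10\tau$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Whp, simultaneously for all such parameters,
\[
\nrm{\Phi^\alpha_{o,t}(u)-\Phi^{\alpha'}_{o,t}(u)}\le C|\alpha-\alpha'|\,\zeta(\tau+t-o),
\]
and the greedy path of $\Phi^\alpha_{o,\cdot}(u)$ satisfies $\nrm\gap\le2\spn u+C\zeta(\tau+t-o)$.
\item For fixed parameters, $\Phi^\alpha_{o,t}(u)$ is whp within $C\Delta$ of its coordinatewise median.
\end{enumerate}
\end{lemma}

A bar over a random vector denotes its coordinatewise median. The solution started at zero may drift by much more than $\epsilon$, but all its coordinates drift together.

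\begin{lemma}\label{lem:ref}
Let $z_t=\Phi_{0,t}(0)$. For fixed $t\le4T$ and $0\le h\le2\Lambda^2\tau$, whp
\[
\nrm{z_{t+h}-z_t}\le C\Delta\qquad\text{and}\qquad\spn{z_t}\le C\Delta .
\]
\end{lemma}

\begin{proof}
Since $\Phi^0_{0,t}(0)=0$, Lemma~\ref{lem:noise}(i) gives $\nrm{z_h}\le C\Delta$ and $\nrm{z_t}\le\tau$. By \eqref{eq:comp}, $z_{t+h}$ is within $\nrm{z_h}$ of $\Phi_{h,t+h}(0)$. The latter has the law of $z_t$. By Lemma~\ref{lem:noise}(ii), both $z_{t+h}$ and $z_t$ are therefore whp within $C\Delta$ of $\bar z_t$.

Let $y$ be the noiseless solution with $y_0=\bar z_t$. For each $h\le\ell$, Lemma~\ref{lem:noise}(i) and \eqref{eq:comp} give $\nrm{y_h-z_{t+h}}\le C\Delta$ whp. As $y$ is deterministic, it follows that $\omega:=\sup_{h\le\ell}\nrm{y_h-y_0}\le C\Delta$.

Shift $y$ so that $\min y_0=0$, and write $R=\max y_0$. All readings of $y$ lie in $[0,R]$. Put $B=\{s:V(y_0)(s)\ge R/2\}$. If $B$ is unavoidable, run the $\pi^*$-walker from time $\ell$ until it arrives in $B$ or reaches time $0$. Optional stopping gives $y_\ell\ge(R/2-\omega)/2$. Otherwise $B^c$ is unavoidable, and the greedy walker gives $R-y_\ell\ge(R/2-\omega)/2$. Since $\min y_\ell\le\omega$ and $\max y_\ell\ge R-\omega$, both cases imply $R\le6\omega$.
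\end{proof}

Now fix $D\in[\epsilon,3\tau]$ and a deterministic $u_0$ with $\spn{u_0}\le D$, and let $u_t=\Phi_{0,t}(u_0)$. Note that $\Delta\le D/\Lambda^3$. Comparing $u_t$ with $\Phi_{o,t}(0)$ by \eqref{eq:comp} and Lemma~\ref{lem:ref}, we obtain for fixed $o\le t\le4T$, whp,
\begin{equation}\label{eq:almost}
\spn{u_t}\le e^{-(1-\gamma)(t-o)}\spn{u_o}+C\Delta .
\end{equation}
Moreover, for fixed $t',t''\le4T$ with $|t'-t''|\le\sqrt T$, whp,
\begin{equation}\label{eq:crude}
\sup_{t\le4T}\spn{u_t}\le2D,\qquad\nrm{u_{t'}-u_{t''}}\le2D .
\end{equation}
For the first bound, use \eqref{eq:almost} at integer times and Lemma~\ref{lem:noise}(i) between them. For the second, use Lemma~\ref{lem:ref} and $\min u_0\le u_t-z_t\le\max u_0$.

\subsection{Regularity in Time}

\begin{lemma}\label{lem:reg}
If $t,t'\in[T,3T]$ and $|t-t'|\le\tau^{2/3}$, then $\nrm{\bar u_t-\bar u_{t'}}\le CD/\Lambda$.
\end{lemma}

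\begin{proof}
Let $J=[o,o+l]$ be a dyadic subinterval of $[t-T,t]$ with $l\ge1$, and let $|\theta|\le1/(2\sqrt l)$. Let $\pi_h$ be greedy for $u_h$, and let $K^\theta$ be the propagator of $(1+\theta)(\bar P^{\pi_h}-I)$. Define
\[
R_J^\theta=\int_JK^\theta_{o+l,h}\,G(u_h)\,dh,\qquad
\Xi=\max_J\nrm{R^0_J}/\sqrt{|J|} .
\]

\emph{Changing the clock.} Let $u^\theta$ start from $u_o$ and solve \eqref{eq:flow} with drift $(1+\theta)G$ and the same $Z$. By \eqref{eq:V}, $G(u')\ge G(u_h)+(\bar P^{\pi_h}-I)(u'-u_h)$ for every $u'$. Thus
\[
\partial_h(u^\theta-u)\ge(1+\theta)(\bar P^{\pi_h}-I)(u^\theta-u)+\theta G(u_h),
\]
and so $u^\theta_{o+l}-u_{o+l}\ge\theta R_J^\theta$.

Given $u_o$, Brownian scaling shows that $u^\theta_{o+l}$ has the law of $\Phi^\alpha_{o,o+l+\theta l}(u_o)$, where $\alpha=(1+\theta)^{-1/2}$. Here $|\alpha-1|\zeta(\tau+l)\le C\Delta$. By the two parts of Lemma~\ref{lem:noise}, both $u^\theta_{o+l}$ and $u_{o+l+\theta l}$ are whp within $C\Delta$ of the conditional median of the latter. Hence, for fixed $J$ and $\theta$, whp
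\begin{equation}\label{eq:clock}
\theta R_J^\theta\le u_{o+l+\theta l}-u_{o+l}+C\Delta\le3D .
\end{equation}

\emph{Dependence on $\theta$.} Given their number, the jump times of a Poisson process on an interval have the same law at every rate. The relative entropy between Poisson laws with means $(1+\theta)l'$ and $l'$ is at most $\theta^2l'$. By Pinsker's inequality, $\nrm{K^\theta-K^0}\le2|\theta|\sqrt{l'}$ across any interval of length $l'$. We claim that
\begin{equation}\label{eq:dyadic}
\nrm{R_J^\theta-R_J^0}\le|\theta|\,l\,(4D+\Xi\log_2l).
\end{equation}
For $l=1$, this follows from $\nrm{G(u_h)}\le2D$. For larger $l$, split $J$ into an earlier half $J_1$ and a later half $J_2$. Then $R_J^\theta=R_{J_2}^\theta+K^\theta R_{J_1}^\theta$, with $K^\theta$ taken across $J_2$. The error for $J$ exceeds the sum of the errors for its halves by at most $\nrm{K^\theta-K^0}\nrm{R^0_{J_1}}\le|\theta|l\,\Xi$. This proves \eqref{eq:dyadic} by induction.

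\emph{Closing the bound.} Apply \eqref{eq:clock} and \eqref{eq:dyadic} to every $J$, with $\theta=\pm1/(2\Lambda\sqrt l)$. Since $\log_2T\le\Lambda$, we get $\Xi\le8\Lambda D+\Xi/2$, that is, $\Xi\le16\Lambda D$.

Finally, take $J=[t-T,t]$ and $\theta=(t'-t)/T$, so that $|\theta|\le1/(\Lambda^2\sqrt T)$. By \eqref{eq:dyadic}, $\nrm{R_J^\theta}\le C\Lambda D\sqrt T$. The first inequality in \eqref{eq:clock} then gives $u_{t'}-u_t\ge-CD/\Lambda$ whp. Exchange $t$ and $t'$, and pass to medians by Lemma~\ref{lem:noise}(ii).
\end{proof}

\subsection{Contraction over One Epoch}\label{sec:epoch}

\begin{proposition}\label{prop:epoch}
Whp, $\spn{u_{T_*}}\le0.999D+C\Delta$.
\end{proposition}

The proof is by contradiction. If the span persists, every stationary policy must pay action gaps in the region where the error is high. A walker that responds only to the noise pays almost nothing there. Yet its average occupation measure is a mixture of those of stationary policies.

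\begin{proof}
If $T_*=\lceil(1-\gamma)^{-1}\rceil$, use \eqref{eq:almost}. Otherwise, it suffices to show that $\spn{\bar u_{3T}}\le0.999D$. Suppose this fails. By \eqref{eq:almost} and Lemma~\ref{lem:noise}(ii), $0.998D\le\spn{\bar u_t}\le1.001D$ for all $t\le3T$.

Put $m=\Lambda\tau$, and place $\lfloor T/m\rfloor$ consecutive windows of length $m$ in $[T,2T]$. For a window $I=[t_0,t_1]$, let $y_t=\Phi^0_{t_0,t}(\bar u_{t_0})$. This path is deterministic. By Lemma~\ref{lem:noise}, whp $\sup_{t\in I}\nrm{u_t-y_t}\le C\Delta$, so also $\nrm{\bar u_t-y_t}\le C\Delta$. Subtract a constant from $y$ so that $\min y_{t_0}=0$. Then, on $I$,
\begin{equation}\label{eq:range}
0\le y_t\le1.001D,\qquad\min y_t\le0.004D,\qquad\max y_t\ge0.997D .
\end{equation}
By Lemma~\ref{lem:reg}, $\nrm{y_t-y_{t'}}\le D/4$ whenever $|t-t'|\le\tau^{2/3}$.

Let $b=D/(8\Lambda)$ and $\beta_j=D/4+jb$ for $0\le j\le2\Lambda$. Define
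\[
\Omega_j=\{(t,s)\in I\times S:V(y_t)(s)\ge\beta_j\}.
\]
The \emph{cost} $\cC_j$ of a walker is the sum of $\Gamma_{y_t}(s,a)$ over its arrivals $(t,s)\in\Omega_j$, where $a$ is the action it chooses. For a law $\mu$ on $X$, set
\[
c_j(\mu)=\int_I\sum_{s,a}\mu(s,a)\1\{(t,s)\in\Omega_j\}\Gamma_{y_t}(s,a)\,dt,
\qquad p_j(\mu)=\mu\{y_{t_1}\ge\beta_j\}.
\]

\paragraph{Step 1: stationary policies have a large cost.}
Consider an interval $J=[t-\ell,t]$ with $[t-\ell,t+C\tau]\subseteq I$. Let $B$ be the set of states $s$ such that $(h,s)\in\Omega_0$ for at least half of the times $h\in J$. Suppose $B$ were unavoidable. By Lemma~\ref{lem:sets}(ii) and mixing, a $\pi^*$-walker started anywhere at time $t+C\tau$ would arrive in $\Omega_0$ with probability at least $1/8-1/16$. Optional stopping would give $y_{t+C\tau}\ge D/64$, contrary to \eqref{eq:range}.

So $B^c$ is unavoidable. By the same argument, every $\pi$-walker started at time $t+C\tau$ has an arrival outside $\Omega_0$ during $J$ with probability at least $1/16$. By the Markov property, it has such an arrival in any subinterval of $I$ of length $m/2$, except with probability $e^{-c\Lambda}$.

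Suppose that the $\pi$-walker's reading of $y$ is at least $\beta_{j+1}$ at a stopping time in $[t_1-\ell,t_1]$. Stop it at its next arrival outside $\Omega_j$, or at $t_0$. The expected reading at that point is at most $\beta_j+2De^{-c\Lambda}$. All choices in between contribute to $\cC_j$. By \eqref{eq:mart} and $\Gamma_0\ge0$, the conditional expectation of $\cC_j$ is at least $b-2De^{-c\Lambda}\ge b/2$.

We next bound the probability of such a reading from below. Let $B'$ consist of the states with $V(y_t)(s)\ge3D/4$ for some $t\in[t_1-\ell,t_1]$. If its complement were unavoidable, the greedy walker would give $y_{t_1}\le(0.75+1.001)D/2$, contrary to \eqref{eq:range}. So $B'$ is unavoidable. Each $s\in B'$ has $V(y_t)(s)\ge D/2=\beta_{2\Lambda}$ on a subset of $[t_1-\ell,t_1]$ of measure at least $\tau^{2/3}$. By Lemma~\ref{lem:sets}(ii), a stationary $\pi$-walker has a reading of at least $D/2$ in this interval with probability at least $\tau^{-1/3}/72$.

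If $\mu$ is the stationary law of a $\pi$-walker, then $\E\,\cC_j=c_j(\mu)$. We conclude that
\begin{equation}\label{eq:pay}
c_j(\mu)\ge\frac b2\max\Big\{p_{j+1}(\mu),\ \frac{\tau^{-1/3}}{72}\Big\},\qquad0\le j<2\Lambda .
\end{equation}
Since $c_j$ and $p_j$ are linear, \eqref{eq:pay} extends to mixtures of stationary laws. In a unichain MDP, these mixtures are exactly the laws satisfying
\begin{equation}\label{eq:balance}
\sum_a\mu(s,a)=\sum_x\mu(x)\bar P_x(s),\qquad s\in S;
\end{equation}
see \cite[Section 8.8]{Put}.

\paragraph{Step 2: an occupation measure generated by the noise.}
For $o\in[0,2T]$, let $z^o_t=\Phi_{o,t}(0)$. The \emph{$o$-walker} runs from time $o+T$ to time $o$ and is greedy for $z_t^o$. Its transition matrix over this period, averaged over $Z$, does not depend on $o$. Start it from a fixed invariant law of that matrix, independently of $Z$. Write $\PP^o$ and $\E^o$ for the joint law and expectation of the walker and $Z$.

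Let $\rho_h$ be the law of its position at time $o+h$. Let $\iota_h(s,a)$ be the mean rate at which it arrives at $s$ and chooses $a$ at that time. Neither depends on $o$, and
\[
-\partial_h\rho_h=\iota_h-\rho_h,\qquad
\sum_a\iota_h(s,a)=\sum_x\rho_h(x)\bar P_x(s),\qquad\rho_0=\rho_T .
\]
It follows that $\mu:=T^{-1}\int_0^T\rho_h\,dh=T^{-1}\int_0^T\iota_h\,dh$ satisfies \eqref{eq:balance}, and hence \eqref{eq:pay}. Since $I\subseteq[T,2T]$ and $y$ is deterministic, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
c_j(\mu)=\frac1T\int_0^{2T}\E^o\cC_j\,do,\qquad
p_j(\mu)=\frac1T\int_{t_1-T}^{t_1}\PP^o\big(y_{t_1}(X_{t_1})\ge\beta_j\big)\,do .
\end{equation}

\paragraph{Step 3: this occupation measure has a small cost.}
Fix $o$. Whp, $\spn{u_o}\le2D$ and the following statements hold for every window $I$ that meets $[o,o+T]$.
\begin{enumerate}[label=(\alph*)]
\item On $I\cap[o,o+T]$, each of $u_t-y_t$ and $z_t^o$ stays within $C\Delta$ of a single constant.
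\item Given $Z$, the expected sum of $\Gamma_0$ over the remaining choices of the $o$-walker in $I$, from any time and position in $I$, is at most $C\Delta$.
\end{enumerate}
For $u-y$, this was shown above. For the other claims, apply Lemma~\ref{lem:ref} at the left endpoint of $I\cap[o,o+T]$, and Lemma~\ref{lem:noise}(i) from there. A choice made at the starting instant in (b) contributes at most $\spn{z_t^o}\le C\Delta$, by \eqref{eq:V}. Call this event $\mathcal E_o$. It depends only on $Z$.

Since $\Gamma_{y_t}\le9\tau$, the complement of $\mathcal E_o$ contributes at most $9\tau me^{-2\Lambda}\le Dm/T$ to $\E^o\cC_j$. On $\mathcal E_o$, \eqref{eq:mart} and (b) give $\E^o[\cC_j\mid Z]\le2D$. The origins $o$ for which $[o,o+T]$ covers only part of $I$ have measure at most $2m$. They therefore contribute at most $CDm/T$ to $c_j(\mu)$.

It remains to treat $I\subseteq[o,o+T]$, conditionally on $Z\in\mathcal E_o$. Let $M$ be the reading of $(u,z^o)$, and let $\omega_I$ be its supremum minus its infimum on $I$. By \eqref{eq:comp}, $M$ stays in an interval of length $2D$ during the entire run. By \eqref{eq:mart}, $M+Q$ is a martingale, where $Q=\sum\Gamma_{u_t}$ is nondecreasing. The conditional expectation of the remaining increase of $Q$ is always at most $2D$. Its final value therefore has second moment at most $8D^2$. The squared increments of $Q$ over the windows sum to at most the square of this final value. For $M+Q$, use Doob's $L^2$ inequality on each window and orthogonality of increments. Together these give
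\begin{equation}\label{eq:energy}
\sum_{I\subseteq[o,o+T]}\E^o[\omega_I^2\mid Z]\le CD^2 .
\end{equation}

By (a), the reading of $y$ oscillates by at most $\omega_I+C\Delta$ on $I$. Let $F$ be the event that the walker has an arrival in $\Omega_j$. Apply \eqref{eq:mart} to $y$ from the first such arrival until $t_0$, and use (b):
\[
\E^o[\cC_j\mid Z]\le\E^o[(\omega_I+C\Delta)\1_F\mid Z].
\]
Thus the approximation error $C\Delta$ is charged only to walkers that reach the high region. We have $C\Delta\le b/16$. On $F\cap\{\omega_I\le b/16\}$, the integrand is at most $b/8$, and the reading of $y$ at $t_1$ is at least $\beta_{j-1}$. On $\{\omega_I>b/16\}$, the integrand is at most $32\omega_I^2/b$. Hence, for $j\ge1$,
\begin{equation}\label{eq:nopay}
\E^o[\cC_j\mid Z]\le\frac b8\,\PP^o\big(y_{t_1}(X_{t_1})\ge\beta_{j-1}\mid Z\big)+\frac{32}b\,\E^o[\omega_I^2\mid Z].
\end{equation}

\paragraph{Step 4: iteration over the levels.}
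Integrate \eqref{eq:energy} over $Z\in\mathcal E_o$ and over $o$. Some window $I$ then satisfies
\[
\frac1T\int_{\{o:\,I\subseteq[o,o+T]\}}\E^o[\omega_I^2\1_{\mathcal E_o}]\,do\le\frac{CD^2m}T .
\]
For this window, \eqref{eq:fubini} and \eqref{eq:nopay} give $c_j(\mu)\le\frac b8p_{j-1}(\mu)+CD^2m/(bT)$. We have $D^2m/(b^2T)\le64\tau^{-1/3}/\Lambda$, so \eqref{eq:pay} yields
\[
\max\Big\{p_{j+1}(\mu),\ \frac{\tau^{-1/3}}{72}\Big\}\le\frac14p_{j-1}(\mu)+\frac{C\tau^{-1/3}}\Lambda,\qquad1\le j<2\Lambda .
\]
Iterate over $j=1,3,\dots,2\Lambda-1$, starting from $p_0(\mu)\le1$. The result is
\[
\frac{\tau^{-1/3}}{72}\le4^{-\Lambda}+\frac{C\tau^{-1/3}}{\Lambda},
\]
which is false when $C_0$ is large.
\end{proof}

\subsection{Geometric Decay across Epochs}

The following lemma, proved in Appendix~\ref{app:coupling}, returns us to the algorithm.

\begin{lemma}\label{lem:coupling}
If \eqref{eq:err} is started from $u_0$, it can be coupled with $Z$ so that $\nrm{e_{T_*/\lambda}-u_{T_*}}\le CD/\Lambda$ whp.
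\end{lemma}

By Proposition~\ref{prop:epoch}, an epoch of $T_*/\lambda$ iterations thus turns any error of span at most $D\in[\epsilon,3\tau]$ into one of span at most $0.9999D$, whp. Apply this conditionally in epochs $i=0,\dots,\Lambda-1$, with $D=\max\{3\tau\cdot0.9999^i,\epsilon\}$. For large $C_0$, we have $3\tau\cdot0.9999^\Lambda\le\epsilon$, and the total failure probability is at most $\Lambda e^{-2\Lambda}\le\delta$. This proves Theorem~\ref{thm:upper}. \qed

\section{A Matching Lower Bound}

\begin{theorem}[Lower bound for every constant stepsize]\label{thm:lower}
There are universal constants $c_{\rm lb},\tau_0>0$ with the following property. For every integer $\tau\ge\tau_0$ and every $\gamma\in[1-1/\tau,1]$, there are two MDPs with $|A|=2$ and $|S|\le\tau^2$ that satisfy Assumption~\ref{ass}, even for randomized stationary policies. For all $0<\epsilon\le c_{\rm lb}$, $\lambda\in(0,1]$ and
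\[
n\le c_{\rm lb}\,\tau^3\tau_\gamma\,\epsilon^{-2},
\]
the iterate \eqref{eq:QL} satisfies $\E\spn{q_n-q^*}>\epsilon$ on at least one of them.
\end{theorem}

The first MDP rules out large stepsizes and the second rules out small ones. The auxiliary notation below is independent of the preceding section.

\begin{definition}[Hard MDPs]
In both instances, $A=\{0,1\}$.

The MDP $\cM_1$ has states $0$ and $1$. State $0$ is absorbing and has reward $1$. State $1$ has reward $0$ and, under either action, moves to $0$ with probability $p=2/\tau$.

For $\cM_2$, let $L=\lfloor\tau/C_1\rfloor$ and $w=\lfloor L^{2/3}\rfloor$, with $C_1$ fixed in Step~1 below. There are \emph{track} states $0,\dots,2L$ and \emph{lane} states $(j,i)$, where $1\le j\le L$ and $0\le i\le L$. The transitions are as follows.
\begin{itemize}
\item For $i\ge1$, state $i$ moves to $i-1$, and $(j,i)$ moves to $(j,i-1)$.
\item State $0$ moves to $(j,L-\chi j)$, with $(j,\chi)$ uniform on $\{1,\dots,L\}\times\{0,1\}$.
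\item At $(j,0)$, action $a$ leads to track state $L+aj$.
\end{itemize}
Let $f$ be the indicator of the track states $1,\dots,w$. The reward is $r(s,a)=\frac12(1-f(s)+\gamma P_{s,a}f)\in[0,1]$.
\end{definition}

A tour from $0$ to $0$ in $\cM_2$ takes $2L+2+(a-\chi)j$ steps. A stationary policy cannot see the coin $\chi$, so its tours have widely spread lengths. A policy that depends on time can infer $\chi$ and cancel it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first check the mixing assumption and then analyze each instance.

\paragraph{Step 1: uniform mixing.}
For $\cM_1$, it suffices to note that $(1-p)^\tau\le e^{-2}$. In $\cM_2$, fix a stationary policy. The tour lengths are $2L+2+J_i$ with $J_1,J_2,\dots$ i.i.d. With probability $1/2$, $J_i=0$. Otherwise $J_i$ has a law $\varrho$ under which $|J_i|$ is uniform on $\{1,\dots,L\}$.

Let $J_0\sim\varrho$ be independent, and put $\Sigma_k=J_0+\dots+J_k$. The entropy of $\Sigma_k$ lies between $\log L$ and $\log(3(k+1)L)$. Given $K$, there is therefore a $k<K$ at which the entropy increases by at most $\kappa=\log(3K+3)/K$. This increase is the mutual information between $J_{k+1}$ and $\Sigma_{k+1}$.

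Let $\phi(d)$ be the total variation distance between the laws of $\Sigma_k$ and $\Sigma_k+d$. It is even and subadditive. Pinsker's inequality and the triangle inequality give $L^{-1}\sum_{j=1}^L\phi(j)\le\sqrt{2\kappa}$. Averaging $\phi(d)\le\phi(j)+\phi(j-d)$ over $j$ gives $\phi(d)\le3\sqrt{2\kappa}$ for $0\le d\le L$. Hence $\phi(d)\le12\sqrt{2\kappa}$ for $|d|\le4L$.

The first visit to $0$, and each subsequent tour, takes at most $4L$ steps. Except with probability $2^{-K}$, one of $J_1,\dots,J_K$ is nonzero. Conditionally on the first such index, $J_1+\dots+J_{2K}$ is a copy of $\Sigma_k$ plus an independent variable. Two chains with arbitrary starting states can thus be coupled to complete tour $2K$ simultaneously, except with probability $2^{-K}+12\sqrt{2\kappa}$. Choose a universal $K$ making this at most $1/4$, and set $C_1=4(2K+1)$. The mixing time is then at most $C_1L\le\tau$.

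\paragraph{Step 2: overestimation in $\cM_1$.}
The two entries $q_k(0,\cdot)$ agree. Put $z_k(a)=q_k(0,0)-q_k(1,a)$ and $m_k=\min_az_k(a)$. Then $z_0=0$ and
\[
z_{k+1}(a)=(1-\lambda)z_k(a)+\lambda\big(1+\gamma B_k(a)m_k\big),
\]
with independent Bernoulli$(1-p)$ variables $B_k(a)$. The corresponding difference for $q^*$ is $1/\beta$, where $\beta=1-\gamma(1-p)\in[2/\tau,3/\tau]$. Let $h_k=1/\beta-\E z_k(0)$ and $d_k=(z_k(0)-z_k(1))/2$. We have $\E\spn{q_k-q^*}\ge h_k$ and, by symmetry of the actions,
\begin{equation}\label{eq:over}
h_{k+1}=(1-\lambda\beta)h_k+\lambda(1-\beta)\E|d_k|,\qquad h_0=1/\beta .
\end{equation}

Taking the minimum in the recursion gives $\E m_{k+1}\ge(1-5\lambda/\tau)\E m_k+\lambda$. So $\E m_k\ge\tau/6$ for $k\ge\tau/\lambda$. Also,
\[
0\le z_{k+1}(0)\le(1-\lambda+\lambda B_k(0))z_k(0)+\lambda,
\]
and the random factor has $L^4$ norm at most $1-p\lambda/4$. Hence $\E m_k^4\le(2\tau)^4$. Now
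\[
d_k=\frac{\lambda\gamma}2\sum_{i<k}(1-\lambda)^{k-1-i}m_i\big(B_i(0)-B_i(1)\big)
\]
is a sum of martingale differences. For $k\ge3\tau/\lambda$, orthogonality gives $\E d_k^2\ge c\lambda\tau$. The Burkholder--Rosenthal inequality gives $\E d_k^4\le C((\lambda\tau)^2+(\lambda\tau)^3)$. By H\"older's inequality,
\[
\E|d_k|\ge\frac{(\E d_k^2)^{3/2}}{(\E d_k^4)^{1/2}}\ge c\min\{\sqrt{\lambda\tau},1\}.
\]
For $k\le3\tau/\lambda+1$, \eqref{eq:over} gives $h_k\ge(1-\lambda\beta)^k/\beta\ge c\tau$. Thereafter, $h_{k+1}$ is a convex combination of $h_k$ and $(1-\beta)\E|d_k|/\beta$. Consequently, for every $n$,
\begin{equation}\label{eq:lb1}
\E\spn{q_n-q^*}\ge c\tau\min\{\sqrt{\lambda\tau},1\}\qquad\text{on }\cM_1 .
\end{equation}

\paragraph{Step 3: a persistent pulse in $\cM_2$.}
Here $q^*(s,a)=-f(s)/2$ up to a constant, and $f(S'_k(x))=P_xf$ almost surely. So $2(q_k-q^*)$ equals, up to a constant, the vector $U_k\in[0,1]^X$ defined by
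\[
U_0(s,a)=f(s),\qquad U_{k+1}(x)=(1-\lambda)U_k(x)+\lambda\gamma\,v(U_k)(S'_{k+1}(x)).
\]
Let $Y_0=U_0$ and $Y_{k+1}=(1-\lambda)Y_k+\lambda\gamma Pv(Y_k)$. Let $W_0=0$ and $W_{k+1}=(1-\lambda)W_k+\lambda\xi_{k+1}$, where $\xi_{k+1}$ is the centered sampling noise in the recursion for $U$. Only the two pairs at state $0$ have noise, so $\E\nrm{W_k}\le2\sqrt\lambda$. Iteration $k$ increases $\nrm{U_k-W_k-Y_k}$ by at most $\lambda\nrm{W_k}$. With $t=n\lambda$, it follows that
\begin{equation}\label{eq:UY}
\E\nrm{U_n-Y_n}\le2\sqrt\lambda\,(1+t).
\end{equation}

Let $\Psi(x)$ be the set of possible numbers of steps from $x$ to state $0$; we call these the phases of $x$. Thus $\Psi=\{i\}$ at track state $i$. At $(j,i)$ with $i\ge1$, $\Psi=\{L+1+i,\,L+1+i+j\}$. For action $a$ at $(j,0)$, $\Psi=\{L+1+aj\}$. On the integers modulo $2L+2$, define
\[
F_0=\1_{\{1,\dots,w\}},\qquad F_{k+1}(i)=(1-\lambda)F_k(i)+\lambda\gamma F_k(i-1),
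\]
so that $\sum_iF_k(i)\le w$. Let $N_k(x)$ be the largest expected number of departures from state $0$ in $k$ rounds, when a transition is made with probability $\lambda$ in each round. Every tour takes at least $L$ transitions, so $N_k\le1+k\lambda/L$. We claim that
\begin{equation}\label{eq:sandwich}
\max_{i\in\Psi(x),\ i\le2L+1}F_k(i)\le Y_k(x)\le\sum_{i\in\Psi(x)}F_k(i)+\frac w{2L}N_k(x).
\end{equation}
This holds at $k=0$. Away from state $0$, the phases available at the successor of $x$ are exactly $\Psi(x)-1$, so both bounds propagate. Each successor of state $0$ offers the phase $2L+1\equiv-1$ and one other phase. The other phase is uniform over $2L$ distinct residues, so it adds at most $w/(2L)$ in expectation. This proves \eqref{eq:sandwich} by induction.

Suppose $t\le c_2\tau_\gamma$, for a small universal $c_2\le1$. We have $F_n(i)=\E[\gamma^\nu F_0(i-\nu)]$ with $\nu\sim\mathrm{Binomial}(n,\lambda)$. At $i\equiv\lceil t+w/2\rceil$, Chebyshev's inequality gives
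\[
F_n(i)\ge1-(1-\gamma)t-9t/w^2\ge0.9 .
\]
Every integer in $[0,2L+1]$ is a phase of some pair, so $\max Y_n\ge0.9$. On the other hand, some track state has $F_n(i)\le w/(2L)$, so $\min Y_n\le\frac w{2L}(2+t/L)\le0.1$. Thus $\spn{Y_n}\ge0.8$.

\paragraph{Step 4: combining the instances.}
Suppose that the expected span error is at most $\epsilon\le c_{\rm lb}$ on both MDPs. By \eqref{eq:lb1}, $\lambda\le C\epsilon^2/\tau^3$. The bound on $n$ then gives $t\le Cc_{\rm lb}\tau_\gamma\le c_2\tau_\gamma$ when $c_{\rm lb}$ is small. The right side of \eqref{eq:UY} is at most $C\tau^{-1/6}\le0.01$ when $\tau_0$ is large. On $\cM_2$, we therefore have $\E\spn{q_n-q^*}\ge(0.8-0.02)/2>\epsilon$, a contradiction.
\end{proof}

\section{Conclusion}

Under uniform mixing, ordinary Q-learning estimates the optimal Q-function up to a constant at a horizon-free rate. At long horizons and with the best constant stepsize, its worst-case cost exceeds the minimax rate by a factor $\tau^{4/3}$, up to logarithms.

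Our lower bound concerns the last iterate with a constant stepsize, and it uses order $\tau^2$ states. We do not know whether a varying schedule can lower the exponent to $4$. The corresponding question for asynchronous Q-learning along one trajectory also remains open.

\begin{thebibliography}{99}\small
\bibitem{ABB} J.~Abounadi, D.~Bertsekas and V.~Borkar. Learning algorithms for Markov decision processes with average cost. \emph{SIAM J. Control Optim.}, 2001.
\bibitem{AMK} M.~G.~Azar, R.~Munos and H.~Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
\bibitem{BeCr} P.~B\'enilan and M.~Crandall. Regularizing effects of homogeneous evolution equations. In \emph{Contributions to Analysis and Geometry}, 1981.
\bibitem{BC} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. \emph{SIAM J. Control Optim.}, 2024.
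\bibitem{CCSW} Zijun Chen, Zaiwei Chen, N.~Si and S.~Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301.
\bibitem{CWCS} Zijun Chen, S.~Wang, Zaiwei Chen and N.~Si. Minimax-optimal average-reward RL via $\lambda$-targeted Q-learning. arXiv:2612.46828.
\bibitem{CSV} R.~Cominetti, J.~Soto and J.~Vaisman. On the rate of convergence of Krasnosel'ski\u\i--Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.}, 2014.
\bibitem{DM} A.~Devraj and S.~Meyn. Q-learning with uniformly bounded variance. arXiv:2002.10301.
\bibitem{Kar} A.~Kar, S.~Chandak, R.~Singh and S.~Bhatnagar. $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676.
\bibitem{Li} G.~Li, C.~Cai, Y.~Chen, Y.~Wei and Y.~Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research}, 2024.
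\bibitem{Oli} R.~I.~Oliveira. Mixing and hitting times for finite Markov chains. arXiv:1108.1708.
\bibitem{PS} Y.~Peres and P.~Sousi. Mixing times are hitting times of large sets. \emph{J. Theoret. Probab.}, 2015.
\bibitem{Put} M.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{Sak} A.~I.~Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. \emph{Trudy Inst. Mat. (Novosibirsk)}, 1984.
\bibitem{SW} P.~Sousi and P.~Winkler. Mixing times and moving targets. \emph{Combin. Probab. Comput.}, 2014.
\bibitem{Wai} M.~Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.
\bibitem{WBG} S.~Wang, J.~Blanchet and P.~Glynn. Optimal sample complexity of stable discounted Markov decision processes. arXiv:2302.07477.
\bibitem{ZZM} S.~Zhang, Z.~Zhang and S.~T.~Maguluri. Finite sample analysis of average-reward TD learning and Q-learning. \emph{NeurIPS}, 2021.
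\bibitem{ZC} M.~Zurek and Y.~Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

\paragraph{Accumulated variance.}
Let $f=v^*-\min v^*\in[0,2\tau]$ and $\psi=\bar Pf^2$. For $x=(s,a)$, we have $\sigma^2(x)\le\mathrm{Var}_{\bar P_x}(f)\le\tau^2$. The Bellman equation gives $\bar P_xf\ge f(s)-1-\Gamma_0(x)$. Hence $\sigma^2(x)\le\psi(x)-f(s)^2+4\tau(1+\Gamma_0(x))$, and so, for every $\pi$,
\[
\bar P^\pi\sigma^2\le(\bar P^\pi-I)\psi+4\tau(1+\bar P^\pi\Gamma_0).
\]
Since $K_{t,h}(\bar P^{\pi_h}-I)=-\partial_hK_{t,h}$, every policy path satisfies
\begin{equation}\label{eq:var}
\int_o^tK_{t,h}\bar P^{\pi_h}\sigma^2\,dh\le4\tau(\tau+t-o+\gap).
\end{equation}
By the same identity, $\int_o^tK_{t,h}\sigma^2\,dh$ exceeds the left side by at most $\tau^2$.

\paragraph{Part (i).}
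Each coordinate of $W$ is an Ornstein--Uhlenbeck process. A union bound over coordinates and unit intervals shows that whp $|W_t|\le C\sqrt{\lambda\Lambda}\,\sigma$ for all $t\le5T$. On this event, Cauchy--Schwarz and \eqref{eq:var} give, for all policy paths at once,
\begin{equation}\label{eq:N}
|N|\le C\zeta(\tau+t-o+\gap).
\end{equation}
In \eqref{eq:rep}, compare the greedy path of $\Phi^\alpha_{o,\cdot}(u)$ with the constant path $\pi^*$, for which $\gap=0$:
\[
\max u-\gap+C\zeta(\tau+t-o+\gap)\ge\min u-C\zeta(\tau+t-o).
\]
Since $C\zeta\le1/2$, this proves the bound on $\gap$. By \eqref{eq:N}, the greedy path has $|N|\le C\zeta(\tau+t-o)$. Using it as a competitor at amplitude $\alpha'$ gives $\Phi^\alpha_{o,t}(u)-\Phi^{\alpha'}_{o,t}(u)\le(\alpha-\alpha')N$. Exchange $\alpha$ and $\alpha'$ to finish.

\paragraph{Part (ii).}
By part (i), the maximum in \eqref{eq:rep} is whp unchanged if we restrict it to the deterministic class of paths with $\nrm\gap\le CT$. For a fixed path in this class, $N(x)$ is centered Gaussian with variance
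\[
\lambda\int_o^t\sum_{x'}K_{t,h}(x,x')^2\sigma^2(x')\,dh\le\lambda\int_o^t(K_{t,h}\sigma^2)(x)\,dh\le C\lambda\tau T .
\]
By Gaussian concentration for suprema, the restricted supremum is whp within $C\sqrt{\lambda\tau T\Lambda}\le C\Delta$ of a deterministic vector. The same therefore holds for $\Phi^\alpha_{o,t}(u)$, and hence for its median. \qed

\section{Proof of Lemma \ref{lem:coupling}}\label{app:coupling}

We use the following case of Sakhanenko's strong approximation theorem \cite{Sak}. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered real variables with variance $\sigma^2$ and $|\xi_i|\le R$. They can be coupled with a standard Brownian motion $\mathsf B$ so that, for a universal $c>0$,
\[
\E\exp\Big(\frac cR\max_{k\le n}\Big|\sum_{i\le k}\xi_i-\sigma\mathsf B_k\Big|\Big)\le1+\sqrt n .
\]
Apply it independently in each coordinate, with $R=2\tau$ and $n=n_*:=T_*/\lambda$. Set $Z_t(x)=\lambda\sigma(x)\mathsf B_{t/\lambda}(x)$. Bounding also the Brownian increments between consecutive integers, we obtain whp
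\[
\sup_{t\le T_*}\Big\|\lambda\sum_{i\le t/\lambda}\xi_i-Z_t\Big\|\le C\lambda\tau\Lambda\le CD\sqrt{\lambda\Lambda},
\]
where the last step uses $\tau\sqrt{\lambda\Lambda}\le\epsilon\le D$.

The path $t\mapsto e_{\lfloor t/\lambda\rfloor}$ solves \eqref{eq:flow} with the driving path
\[
\widetilde Z_t=\lambda\sum_{i\le k}(\xi_i+\xi_i')-(t-k\lambda)G(e_k),\qquad k=\lfloor t/\lambda\rfloor .
\]
Let $k_*$ be the first $k\le n_*$ with $\spn{e_k}>3D$, or $n_*$ if there is none. For $i\le k_*$, both $\nrm{\xi'_i}$ and $\nrm{G(e_{i-1})}$ are at most $3D$. Apply the Azuma--Hoeffding inequality in the filtration of the samples. Whp, every sum of at most $1/\lambda$ consecutive terms $\lambda\xi_i'\1\{i\le k_*\}$ has norm at most $CD\sqrt{\lambda\Lambda}$.

On $[0,k_*\lambda]$, the increments of $\widetilde Z-Z$ over intervals of length at most one are thus bounded by $CD\sqrt{\lambda\Lambda}$. Summing a geometric series gives the same bound, with a larger constant, for the difference $\widetilde W-W$ of the associated filtered paths. By \eqref{eq:rep} and \eqref{eq:par},
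\[
\nrm{e_{k_*}-u_{k_*\lambda}}\le CTD\sqrt{\lambda\Lambda}\le\frac{CD\,\epsilon}{\Lambda\,\tau^{1/6}}\le\frac{CD}\Lambda .
\]
Together with \eqref{eq:crude}, this gives $\spn{e_{k_*}}\le3D$. Hence $k_*=n_*$, and the lemma follows. \qed

\end{document}
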